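# A Short Proof of the Quality-Loss Bound for Fair Machine Learning Selection

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Machine Learning (ML) algorithm that makes hiring or lending decisions may have to limit adverse impact without seeing any applicant's group. Xu and Zhang (2024) showed that such an algorithm can fall well short of the ideal selection quality, even when the standardized difference between groups is small. This paper proves their bound, over its entire parameter range, from one population in which every group-blind algorithm is a lottery. The proof uses only independence and the fact that total variance is at least within-group variance. It also identifies the exact worst case: when quality is non-negative, the smallest possible ratio of attained to ideal quality is the selection rate. Consequently, where the stated bound drops below the selection rate, negative quality must be allowed for it to hold. The same construction covers that case.

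**Key words:** fairness, machine learning, selection, adverse impact, worst-case analysis

## 1 Introduction

Organizations that hand selection decisions to ML face two requirements at once. The decision on an applicant should not use the applicant's race or gender, yet the selection rate of a protected group should not fall far below that of the majority. Fairness-Aware ML (FAML) algorithms are designed to meet both. A natural question for a manager is how much selection quality such an algorithm may forgo.

The main theorem of Xu and Zhang (2024, Theorem 2) gives an answer. For any selection rate $s\le 1/2$, fairness level $r$, and limit $d$ on the standardized between-group difference, it asserts that there is a population on which the best group-blind algorithm attains at most a fraction $B(r,s,d)$ of the ideal quality. Here $B$ is a rather involved rational function.

Our observation is that this function never has to be derived. Suppose that the predictors are uninformative, and that one group, just large enough to fill the openings, holds all of the positive quality. The ideal decision is to accept that group, whereas a blind algorithm can only draw lots. The groups appear far apart, but their difference is measured in standard deviations. Spreading out quality within the group therefore makes the measured difference as small as we like, and changes neither outcome. The theorem follows without solving any nontrivial optimization problem.

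Section 2 reviews earlier work, and Section 3 sets out the model. Section 4 gives the theorems and the main proof. Section 5 discusses implications and limitations.

## 2 Literature Review

Two lines of work bear on our argument: 1) the analysis of optimal FAML selection; and 2) examples in which group-blindness is costly. Our proofs use no result from either.

### 2.1 Optimal FAML Selection

Rambachan et al. (2020) characterize optimal selection by a threshold on expected quality, and Zhang et al. (2023) incorporate an adverse-impact constraint through a Lagrange multiplier. Xu and Zhang (2024) build on both to contrast selection with screening. The model, the measure of between-group difference, and the bound $B$ used below are theirs. The version of their article available to us states its theorems without proofs, and we know of no other proof of the bound. We therefore cannot offer a line-by-line comparison with their argument.

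### 2.2 Cost of Group-Blindness

Lipton et al. (2018) show that group-specific thresholds are optimal under impact constraints, and that blind algorithms can misrank candidates within a group. Hou and Zhang (2024) study the cost of blindness in finite samples.

The idea of making quality depend on a group label that the predictors do not reveal is well established. Dwork et al. (2018) give examples in which a predictor has opposite meanings in the two groups. Wang et al. (2021) show that group-specific classifiers help most when the groups have similar predictor distributions but different labeling functions. Ben-Porat et al. (2019, Appendix C) give a lending example in which blindness reduces revenue to zero. We borrow this idea. What we add is to match the group's size to the capacity and to use within-group variance to meet the limit $d$.

## 3 Selection with Fairness Constraint

**Population of Candidates:** A candidate $\langle \mathbf{x},v,y\rangle$ is drawn from a distribution $\Gamma$. The vector $\mathbf{x}\in\Omega$ holds the predictors, $v\in\{0,1\}$ indicates membership of the protected minority, and the quality $y$ is real-valued with finite variance. We write $p_1=\Pr\{v=1\}\in(0,1)$. Xu and Zhang introduce $y$ as non-negative, but use signed values in their simulations. Theorem 2 below treats both cases.

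**Selection Decisions:** A rule $K$ assigns each candidate an acceptance probability, and its selection quality is $\mathbb{E}(yK)$. The rule is *feasible* if

$$
\mathbb{E}(K)\le s \qquad\text{and}\qquad \mathbb{E}(vK)\ge Q:=\frac{r s p_1}{1-p_1+p_1 r}. \tag{1}
$$

The second inequality is how Xu and Zhang (2024, Equations 9, 11 and 20) impose a lower bound $r\in[0,1]$ on the adverse-impact ratio (AIR), i.e., the minority selection rate divided by the majority selection rate. Since the denominator of $Q$ lies between $r$ and $1$,

$$
r s p_1\le Q\le s p_1. \tag{2}
$$

In particular, the lottery $K\equiv s$ is always feasible.

**Attained and Ideal Quality:** We consider the best quality of a feasible rule in three classes:

- $\pi_{\mathrm{SE}}$, over group-blind algorithms $K=L(\mathbf{x})$;
- $\pi_{\max}$, over group-specific thresholds on true quality, $K=\mathbb{1}(y\ge t_v)$;
- $\pi_{\mathrm{ID}}$, over rules $K(\mathbf{x},v)$ that see the group but not the quality.

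The second is the ideal in Xu and Zhang's theorems, and the third is the ideal in their simulations. Ratios are taken only when the ideal is positive.

## 4 Mathematical Analysis

Xu and Zhang measure the difference between groups by the following variant of Cohen's $d$.

DEFINITION 1 (BETWEEN-GROUP DIFFERENCE). Let

$$
\delta_\Gamma=\sup_{\Theta\subseteq\Omega}\frac{\left|\mathbb{E}(y\mid \mathbf{x}\in\Theta,v=0)-\mathbb{E}(y\mid \mathbf{x}\in\Theta,v=1)\right|}{\mathrm{SD}(y\mid \mathbf{x}\in\Theta)},
$$

where $\Theta$ ranges over measurable sets in which both groups have positive probability, and $0/0=0$.

We briefly treat $\delta_\Gamma=0$, then prove the main theorem, and finally check that the proof survives changes of convention.

### 4.1 Selection without Between-Group Difference

Xu and Zhang (2024, Theorem 1) state that blindness costs nothing when $\delta_\Gamma=0$. This requires the ideal to be $\pi_{\mathrm{ID}}$. Indeed, if $\mathbf{x},v,y$ are independent and $y$ is uniform on $[0,1]$, then $\delta_\Gamma=0$ but $\pi_{\mathrm{SE}}=s/2<s-s^2/2=\pi_{\max}$.

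THEOREM 1. *If $y\ge0$ and $\delta_\Gamma=0$, then $\pi_{\mathrm{SE}}=\pi_{\mathrm{ID}}$ for all $s\in(0,1)$ and $r\in[0,1]$.*

The main proof does not use this result, so we leave its proof to the Appendix.

### 4.2 Selection with Between-Group Difference

With the abbreviations $a=2sr+1+r$ and $b=r(1+r-2s)$, the bound of Xu and Zhang (2024, Equation 22) reads

$$
B(r,s,d)=\frac{\left(a^2-2sr(1+r)d^2\right)b+a^3}{(1+r)^2bd^2+(1+r)^2a^2}. \tag{3}
$$

Part (i) below is their main theorem. Part (ii) determines exactly what holds for non-negative quality.

THEOREM 2. *Fix any density of $\mathbf{x}$, and let $r\in[0,1]$, $s\in(0,1/2]$ and $d>0$.*

*(i) There is a distribution $\Gamma$ with this density of $\mathbf{x}$ such that $\delta_\Gamma\le d$ and $\pi_{\mathrm{SE}}/\pi_{\max}\le B(r,s,d)$. These distributions can be chosen so that*

$$
\lim_{s\to0}\frac{\pi_{\mathrm{SE}}}{\pi_{\max}}\le\frac{r+1}{rd^2+r+1}. \tag{4}
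$$

*(ii) Among distributions with this density of $\mathbf{x}$, $\delta_\Gamma\le d$ and $y\ge0$, the minimum of $\pi_{\mathrm{SE}}/\pi_{\max}$ is $s$. Hence $\Gamma$ in (i) can have $y\ge0$ if and only if $B(r,s,d)\ge s$.*

*Proof.* Fix $c\ge0$. Take $\mathbf{x}$, $v$ and $Z$ independent, where $\mathbf{x}$ has the given density, $\Pr\{v=1\}=s$, and $Z$ is positive with mean $1$ and variance $(1+c)^2/(sd^2)$ (e.g., a gamma variable). Set

$$
y=\begin{cases} Z, & \text{if } v=1,\\ -c, & \text{if } v=0.\end{cases} \tag{5}
$$

*The groups are close.* Conditioning on $\mathbf{x}\in\Theta$ does not change the law of $(v,y)$. The group means differ by $1+c$, and $\mathrm{Var}(y)\ge s\,\mathrm{Var}(Z)=(1+c)^2/d^2$. Thus $\delta_\Gamma\le d$.

*The ideal quality is $s$.* The rule $K=v$ is a threshold rule ($t_0=1$, $t_1=0$) and is feasible by (2). It accepts exactly the candidates of positive quality, so no rule does better. Thus $\pi_{\max}=s$.

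*Blind algorithms are lotteries.* If $\mathbb{E}(L(\mathbf{x}))=m$, independence gives

$$
\mathbb{E}(vL)=sm,\qquad \mathbb{E}(yL)=\big(s-c(1-s)\big)\,m.
$$

By (1) and (2), feasibility forces $rs\le m\le s$, and $m=s$ is feasible. For $c=0$ the quality is $sm$. For $c=3$ it is $(4s-3)m\le -m\le -rs$. Therefore

$$
\frac{\pi_{\mathrm{SE}}}{\pi_{\max}}=s\quad\text{if } c=0,\qquad\qquad \frac{\pi_{\mathrm{SE}}}{\pi_{\max}}\le -r\quad\text{if } c=3.
$$

For (i), take $c=0$ if $B\ge s$, and $c=3$ otherwise. The second choice works because $B\ge -r$: as $b\ge0$ and $2s\le1+r$, the numerator of (3) is at least $-r(1+r)^2bd^2$, while the denominator exceeds $(1+r)^2bd^2$. As $s\to0$, $B$ tends to the positive right side of (4). So $c=0$ for all small $s$, and the ratio tends to $0$.

For (ii), $c=0$ attains the ratio $s$. Conversely, whenever $y\ge0$, the lottery $L\equiv s$ gives $\pi_{\mathrm{SE}}\ge s\,\mathbb{E}(y)\ge s\,\pi_{\max}$. ∎

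For example, with $s=0.1$, $r=0.8$ and $d=0.5$, we have $B\approx0.92$, a loss of about 8%. The construction with $c=0$ meets the same conditions and has a loss of 90%.

The condition $B\ge s$ in (ii) can fail. For instance, $B(1,\tfrac12,3)=\tfrac14$, and $B(1,\tfrac12,5)$ is negative. No proof can deliver the bound with $y\ge0$ at such parameters. The condition does hold whenever $d\le2$ (see the Appendix), which includes every value of $d$ that Xu and Zhang discuss.

### 4.3 Robustness of the Construction

The proof of Theorem 2 is complete. The following remarks show that it does not depend on a particular reading of the model.

**Choice of Ideal:** The rule $K=v$ does not look at $y$, so $\pi_{\mathrm{ID}}=\pi_{\max}$ in (5). Also, $\pi_{\mathrm{ID}}\le\mathbb{E}(y)$ whenever $y\ge0$. Both parts of Theorem 2 therefore hold with $\pi_{\mathrm{ID}}$ in place of $\pi_{\max}$.

**Form of the Constraints:** If all openings must be filled, the proof applies with $m=s$. Suppose instead that openings may stay empty and that AIR $\ge r$ is imposed directly on the two selection rates. Arbitrarily small lotteries are then feasible, so the ratio is never negative. The choice $c=s/(1-s)$ attains the ratio $0$, and part (ii) still gives the minimum $s$.

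**One Population for All Small $s$:** One might want $\Gamma$ to stay fixed in (4). Choose $p\in(0,1)$ below the right side of (4), and build (5) with $c=0$ and with $p$ in place of $s$. Then $\delta_\Gamma\le d$, and $\pi_{\mathrm{SE}}=sp$ for every $s\le p$. Take $Z$ to be gamma, and let $z_s$ satisfy $\Pr\{Z\ge z_s\}=s/p$. Accepting the minority candidates with $y\ge z_s$ is feasible and gives $\pi_{\max}\ge sz_s$. Since $z_s\to\infty$, the ratio $\pi_{\mathrm{SE}}/\pi_{\max}$ tends to $0$. Moreover, $\pi_{\mathrm{ID}}=s$, so $\pi_{\mathrm{SE}}/\pi_{\mathrm{ID}}=p$. Thus (4) holds for either ideal.

**Groups of Equal Size and Quality:** The minority need not be small or better qualified. In (5), choose $Z\ge1/2$ (e.g., a shifted gamma variable). Split $\Omega$ into two sets of probability $1/2$, and swap the group labels on one of them, in the manner of Dwork et al. (2018). Now $p_1=1/2$, and the two groups have the same quality distribution.

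Quality is still independent of $\mathbf{x}$, and every conditional group mean lies in $[-c,1]$, so $\delta_\Gamma\le d$. The rule $\mathbb{1}(y\ge1/2)$ is a function of $(\mathbf{x},v)$ and accepts mass $s/2$ from each group. Hence $\pi_{\max}=\pi_{\mathrm{ID}}=s$, with AIR exactly $1$. A feasible blind algorithm still has quality $(s-c(1-s))m$, now with $m\ge Q\ge rs/2$. So $c=0$ gives the ratio $s$, and $c=5$ gives a ratio of at most $-r$.

## 5 Discussions

### 5.1 Managerial and Research Implications

Our analysis strengthens Xu and Zhang's warning against leaving final decisions to a group-blind algorithm. With non-negative quality, the ratio $\pi_{\mathrm{SE}}/\pi_{\mathrm{ID}}$ equals $1$ when $\delta_\Gamma=0$, yet its worst case is $s$ under any positive limit on $\delta_\Gamma$. A small standardized difference thus offers, by itself, no guarantee beyond that of a lottery.

This worst case depends on neither $r$ nor $d$. The decline of $B$ in these parameters is therefore a feature of that bound rather than of the worst case. Isolating the cost of tightening the AIR requirement calls for a different comparison, such as between two values of $r$ on the same population.

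### 5.2 Limitations

Theorem 2 is an existence statement, and the population in (5) is not meant to resemble an applicant pool. Its predictors are uninformative, and its quality is highly dispersed when $sd^2$ is small. Better guarantees may hold if the predictors have some minimum validity, or if the standard deviation of quality is bounded relative to its mean. We have also not examined the screening task, and our results do not bear on Xu and Zhang's experimental findings.

## Appendix: Proofs of the Supplementary Results

**Proof of Theorem 1.** Put $Y=y-\mathbb{E}(y)$ and $V=v-p_1$. For measurable $\Theta\subseteq\Omega$, let $P(\Theta)$, $\alpha(\Theta)$, $\beta(\Theta)$ and $\gamma(\Theta)$ be the integrals of $1$, $Y$, $V$ and $YV$ over the event $\{\mathbf{x}\in\Theta\}$. The hypothesis $\delta_\Gamma=0$ says that $y$ and $v$ have zero covariance given any such event of positive probability. That is,

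$$
P(\Theta)\gamma(\Theta)=\alpha(\Theta)\beta(\Theta).
$$

Since $\alpha(\Omega)=\beta(\Omega)=0$, also $\gamma(\Omega)=0$. The identity for the complement of $\Theta$ therefore reads $-(1-P(\Theta))\gamma(\Theta)=\alpha(\Theta)\beta(\Theta)$. Subtracting gives $\gamma(\Theta)=0$, and hence $\alpha(\Theta)\beta(\Theta)=0$, for every $\Theta$.

One of $\alpha$ and $\beta$ vanishes identically. Otherwise, some finite partition of $\Omega$ has a cell $C$ with $\alpha(C)\ne0$ and a cell $D$ with $\beta(D)\ne0$. Then $\beta(C)=\alpha(D)=0$, so $C\neq D$, and both $\alpha$ and $\beta$ are nonzero on $C\cup D$, a contradiction.

Thus $\mathbb{E}(Y\mid\mathbf{x})=0$ almost surely, or $\mathbb{E}(V\mid\mathbf{x})=0$ almost surely. In either case, $\gamma\equiv0$ gives $\mathrm{Cov}(y,v\mid\mathbf{x})=0$. Any feasible $K(\mathbf{x},v)$ is affine in $v$, so $L=\mathbb{E}(K\mid\mathbf{x})$ has the same mean and the same quality as $K$.

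If $\mathbb{E}(Y\mid\mathbf{x})=0$, this quality is at most $s\,\mathbb{E}(y)$, which the lottery attains. If $\mathbb{E}(V\mid\mathbf{x})=0$, replace $L$ by $L+\theta(1-L)$, with $\theta\in[0,1]$ chosen to make the mean $s$. Quality does not fall, since $y\ge0$, and the accepted minority mass is $sp_1\ge Q$. Hence $\pi_{\mathrm{SE}}\ge\pi_{\mathrm{ID}}$. The reverse inequality holds because blind algorithms are among the rules $K(\mathbf{x},v)$. ∎

**Proof that $B\ge s$ when $d\le2$.** Let $q=2sr/(1+r)$ and $t=bd^2/a^2$. Since $a+b=(1+r)^2$, Equation 3 becomes $B=(1-qt)/(1+t)$. So $B\ge s$ if and only if $(s+q)t\le1-s$. For $r\le1$ and $s\le1/2$,

$$
a=(1+r)(1+q),\qquad b\le\tfrac12(1+r)^2(1-s),\qquad s+q\le\tfrac12(1+q)^2.
$$

Hence $(s+q)t\le(1-s)d^2/4\le1-s$. ∎
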